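# The Power and Limitations of Nonadaptive Queries in Testing Convexity of Figures

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much adaptivity is needed to test whether a planar black-and-white figure is convex. Berman, Murzabulatov, and Raskhodnikova gave a tester with the optimal number $O(\epsilon^{-1})$ of queries, made in up to $\Theta(\epsilon^{-1})$ adaptive rounds, and asked about the power of nonadaptive testers. The best nonadaptive bounds were $O(\epsilon^{-4/3})$ and $\Omega(\epsilon^{-1})$.

We prove that the nonadaptive query complexity of the problem is
$$\Theta\left(\frac1\epsilon\cdot\frac{\log^2(1/\epsilon)}{\log\log(1/\epsilon)}\right).$$
The upper bound holds with 1-sided error, and the lower bound allows 2-sided error. We also give a 1-sided error tester with $O(\epsilon^{-1})$ queries and running time that uses just two rounds. By the lower bound, no tester with this query complexity can use fewer rounds.

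## 1 Introduction

A property tester [14, 9] inspects a small part of an object and decides whether the object has a given property or is far from having it. We consider convexity of planar figures, in the model of Berman, Murzabulatov, and Raskhodnikova [2, 3]. The analogous problem for pixel images was introduced in [13].

A *figure* is a pair $(U,C)$, where $U\subseteq\mathbb R^2$ is compact, convex, and of positive area, and $C\subseteq U$ is measurable. Points of $C$ are *black*, and the other points of $U$ are *white*. We write $|\cdot|$ for area, length, or cardinality, as appropriate. The figure is *convex* if $C$ is convex. It is *$\epsilon$-far* from convex if $|C\triangle C'|\ge\epsilon|U|$ for all convex $C'\subseteq U$.

**Definition 1.1.** An *$\epsilon$-tester* for convexity is a randomized algorithm that queries colors of points. It must accept each convex figure, and reject each $\epsilon$-far figure, with probability at least $2/3$. It has *1-sided error* if it never rejects a convex figure. It uses *$r$ rounds* if its queries come in $r$ batches, each chosen using only the answers to earlier batches (cf. [6]). A one-round tester is *nonadaptive*. A tester is *uniform* if its queries are independent uniform points of $U$.

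Earlier work treats the two extreme kinds of access. With unrestricted adaptivity, $O(\epsilon^{-1})$ queries and time suffice [3, Theorem 3.1], and this is optimal. That tester walks along the boundary of the black object, choosing each step from the previous answer. Uniform testers need $\Omega(\epsilon^{-5/4})$ samples [3, Theorem 4.2], and with 1-sided error their complexity is $\Theta(\epsilon^{-4/3})$ [2].

These lower bounds do not apply to a tester that chooses correlated queries in advance. So they leave open whether the walk owes its advantage to adaptivity or merely to the freedom to place queries. The power of nonadaptive testers is among the directions proposed in [3, Section 5].

### 1.1 Our Results

We determine the query complexity, up to a constant factor, for every number of rounds.

| Access | Previous work | This work |
|---|---|---|
| Nonadaptive, upper bound | $O(\epsilon^{-4/3})$, 1-sided [2] | $O\left(\frac{\log^2(1/\epsilon)}{\epsilon\log\log(1/\epsilon)}\right)$, 1-sided (Theorem 2.1) |
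| Nonadaptive, lower bound | $\Omega(\epsilon^{-1})$ | $\Omega\left(\frac{\log^2(1/\epsilon)}{\epsilon\log\log(1/\epsilon)}\right)$, 2-sided (Theorem 4.1) |
| Adaptive, 1-sided, $O(\epsilon^{-1})$ queries and time | $O(\epsilon^{-1})$ rounds [3] | 2 rounds (Theorem 3.1) |

*Table 1: Bounds for testing convexity of figures.*

Thus, nonadaptive queries are polynomially more powerful than uniform samples. Adaptivity saves a further polylogarithmic factor, and a second round already gives the whole saving.

### 1.2 Connection to Learning and to Testing Functions

The tester of [3] learns a convex object to accuracy $O(\epsilon)$ and then checks its hypothesis. Our two-round tester also forms and checks a hypothesis, but only to accuracy about $\epsilon^{2/5}$. It then runs the uniform tester of [2] on the region that remains unclassified.

Our nonadaptive tester forms no hypothesis. It is closer to the testers for convexity of functions [12, 1], which examine triples of arguments at many scales. Those testers read exact values and use the Hamming distance. Here the distance is $L_1$, as in [5], and locating the boundary on a line to accuracy $\delta$ costs about $1/\delta$ nonadaptive queries.

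### 1.3 Our Techniques

A dent of width $w$ and depth $\delta$ can be exposed by three vertical lines at distance about $w$, each carrying about $1/\delta$ queries. There are logarithmically many relevant values of each parameter. Treating all pairs separately, with the work investment strategy of Levin [11] (see also [5]), leads to $O(\epsilon^{-1}\log^2(1/\epsilon))$ queries.

To do better, we place the lines at the leaves of a random ternary tree of clusters. Seen from a larger scale, a cluster of lines is at least as useful as a single line carrying all of its queries. Every query then takes part in one test for each of the $\Theta(\log\log(1/\epsilon))$ levels of the tree.

To show that the successes of these tests add up, we bound the $L_1$ distance to concavity by local violations measured at only *one* scale per location (Lemma 2.3). This is a second-order inequality in the spirit of the directed Poincaré inequalities for monotonicity in [8]. The scale is the square root of a dual certificate. The choice relies on Glaeser's inequality [10] and resembles the decomposition of nonnegative functions by Fefferman and Phong [7].

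The lower bound uses the teeth, half-teeth, and red-flag pairs of [3]. We put the teeth on a short random arc, and we vary both the length of the arc and the width of a tooth. Hiding a hard pattern in a random window to prevent reuse of queries also appears in the lower bound for connectedness in [4]. The new step is a bound on reuse across both parameters. A covering argument shows that each query is useful for essentially one of our arc lengths. A count of gaps along lines shows that its usefulness, summed over all widths, is $O(\epsilon)$.

**Conventions.** We assume that $\epsilon$ is below a sufficiently small absolute constant and put $L=\log_2(1/\epsilon)$. We take $U=[0,1]^2$. This loses no generality, because the problem is affine invariant and every universe contains, and is contained in, a parallelogram of comparable area. Padding a figure with white then changes $\epsilon$ by only a constant factor. A *witness* is a white queried point in the convex hull of black queried points. Running times count real arithmetic, rounding, sampling, and queries at unit cost.

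## 2 The Nonadaptive Tester for Convexity

**Theorem 2.1.** *Convexity of figures has a nonadaptive $\epsilon$-tester with 1-sided error and query complexity $O(\epsilon^{-1}L^2/\log L)$.*

The proof occupies this section. Let $K\ge1$ be the absolute constant of Lemma 2.3 below, and let $A$ be a sufficiently large absolute constant. Set
$$H=\lfloor\tfrac12\log_3L\rfloor,\qquad m=3^H,\qquad \eta=3^{-J},\qquad N=\lceil\log_2(16/\eta)\rceil+(2H+1)m,$$
where $J$ is the least integer with $3^{-J}\le\epsilon/(36K)$. Then $m\le\sqrt L$ and $J,N=O(L)$.

To *scan $x$ at rate $\lambda$* is to query the points of a Poisson process of intensity $\lambda$ on the segment $\{x\}\times[0,1]$. Different scans use independent processes.

**Definition 2.1 (Random tree).** Take a complete ternary tree whose root has level $H$ and whose $m$ leaves have level $0$. Make all of the following choices uniformly and independently.

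1. Choose $z\in\{-N,\dots,0\}$.
2. For each node $u$ of level $k\ge1$, choose $\xi_u\in\{1,\dots,m\}$. The *width* of $u$ is $w_u=2^{z+2mk+\xi_u}$.
3. Choose the *position* of the root in $[0,1)$. For each child $v$ of a node $u$ with position $x_u$, choose $t_v\in[-1,1]$ and set $x_v=(x_u+t_vw_u)\bmod1$.

Note that widths decrease by a factor of at least 4 from parent to child.

> **Algorithm 1: Nonadaptive tester for convexity.**
>
> 1. Query $\lceil32/\epsilon\rceil$ uniform points.
> 2. For $j=0,\dots,J$, choose $\lceil A3^{-j}/\epsilon\rceil$ uniform numbers in $[0,1]$ and scan each at rate $3^j$.
> 3. For $i=-H,\dots,J$, generate $\lceil AL3^{-i}/(\epsilon Hm)\rceil$ independent random trees and scan the position of each leaf at rate $3^i$.
> 4. **Reject** if the queries contain a witness. Otherwise, **accept**.

The algorithm is nonadaptive and accepts every convex figure. From now on, suppose that the figure is $\epsilon$-far from convex. Almost surely, no query falls in a given null set, so we may assume that $C$ is Borel.

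### 2.1 From Figures to Functions

Let $p$ and $q$ be the leftmost and rightmost black points found in Step 1, and let $\alpha$ and $\beta$ be their $x$-coordinates.

**Lemma 2.2.** *With probability at least $0.96$, the points $p,q$ exist, $\alpha<\beta$, and the black area outside $[\alpha,\beta]\times[0,1]$ is at most $\epsilon/4$.*

*Proof.* We argue as in [3, Lemma 3.2]. The empty set is convex, so $|C|\ge\epsilon$. Use vertical lines to cut off a leftmost and a rightmost part of $C$, each of area $\epsilon/8$. The conclusion holds if both parts are sampled. This fails with probability at most $2e^{-4}<0.04$. $\square$

Fix such $p$ and $q$, and let $y=\ell(x)$ be the line through them. The *height* of a point $(x,y)$ is $y-\ell(x)$. For $x\in[\alpha,\beta]$, let $C_x$ be the set of nonnegative heights of black points with abscissa $x$. Define
$$\operatorname{err}(x)=\min_{h\ge0}|C_x\triangle[0,h]|,$$
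and let $f(x)$ be the smallest minimizer. Both functions are measurable, and $0\le f\le1-\ell$. Comparing $f(x)$ with $f(x)\pm\tau$ gives
$$
\begin{aligned}
|[f(x)-\tau,f(x)]\cap C_x|&\ge\tau/2&&\text{for }0\le\tau\le f(x),\\
|[f(x),f(x)+\tau]\setminus C_x|&\ge\tau/2&&\text{for }\tau\ge0.
\end{aligned}\tag{1}
$$

Define $\operatorname{err}^-$ and $f^-$ in the same way below the line $\ell$. Let $\operatorname{dist}(f)$ be the infimum of $\int_\alpha^\beta|f-g|$ over continuous concave functions $g$. For concave $g$ and $g^-$, the set
$$\{(x,y)\in[\alpha,\beta]\times[0,1]:\ \ell(x)-g^-(x)\le y\le\ell(x)+g(x)\}$$
is convex. Comparing it with $C$ on each vertical line, we get
$$\epsilon\le\frac\epsilon4+\int_\alpha^\beta\operatorname{err}+\int_\alpha^\beta\operatorname{err}^-+\operatorname{dist}(f)+\operatorname{dist}(f^-).$$
After reflecting the figure if necessary, we may therefore assume that
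$$\int_\alpha^\beta\operatorname{err}\ge\epsilon/6\qquad\text{or}\qquad\operatorname{dist}(f)\ge\epsilon/6.\tag{2}$$

### 2.2 One Scale per Location

**Definition 2.2 (Violation).** For $a<b<c$ in $[\alpha,\beta]$, let
$$\nu(a,b,c)=\left(\frac{(c-b)f(a)+(b-a)f(c)}{c-a}-f(b)\right)_+,$$
where $t_+=\max(t,0)$. Extend $\nu$ symmetrically. Set it to zero on triples that have a repeated entry or an entry outside $[\alpha,\beta]$.

**Lemma 2.3.** *There is an absolute constant $K$ with the following property. Let $[\alpha,\beta]\subseteq[0,1]$, let $f:[\alpha,\beta]\to[0,1]$ be measurable, and let $0<\eta\le1/2$. Then there is a 1-Lipschitz function $r:\mathbb R\to[\eta,1]$, equal to $\eta$ outside $(\alpha,\beta)$, such that*
$$\operatorname{dist}(f)\le K\left(\eta+\int_\alpha^\beta V(x)\,dx\right).$$
*Here $V(x)$ is the expected violation of three independent uniform points of*
$$Y(x)=[x-r(x)/100,\ x+r(x)/100].$$

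*Proof.* We may assume that $\operatorname{dist}(f)>0$.

*Choosing the scale.* The continuous concave functions form a convex cone in $L_1[\alpha,\beta]$. Separate this cone from the open ball of radius $\operatorname{dist}(f)$ around $f$. The Hahn–Banach theorem gives a function $\psi$ with
$$|\psi|\le1,\qquad\int\psi f\ge\operatorname{dist}(f),\qquad\int\psi g\le0\ \text{ for all $g$ in the cone}.$$
Extend $f$ and $\psi$ by zero to $\mathbb R$, and put $\varphi(x)=\int(x-t)_+\psi(t)\,dt$. Since $t\mapsto-(x-t)_+$ is concave, $\varphi\ge0$. Since $\psi$ is orthogonal to affine functions, $\varphi$ vanishes outside $(\alpha,\beta)$. Also, $\varphi\le1/2$, the derivative $\varphi'$ is 1-Lipschitz, and $\varphi''=\psi$ almost everywhere. Taylor's formula gives Glaeser's inequality:
$$0\le\varphi(x-\varphi'(x))\le\varphi(x)-\varphi'(x)^2/2.$$
Therefore $r=\sqrt{\varphi+\eta^2}$ is 1-Lipschitz, takes values in $[\eta,1]$, and equals $\eta$ outside $(\alpha,\beta)$.

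*Interpolating at that scale.* Let $\kappa=10^{-4}$. Partition $\mathbb R$ into intervals $I_j=[y_j,y_{j+1})$, $j\in\mathbb Z$, where $y_0=\alpha$ and $y_{j+1}=y_j+\kappa r(y_j)$. Then $|I_{j+1}|/|I_j|\in[1-\kappa,1+\kappa]$. The interval $I_j^*=I_{j-1}\cup I_j\cup I_{j+1}$ has length at most $4|I_j|$. On it, $r$ is within a factor of 2 of $|I_j|/\kappa$.

Choose $x_j$ uniformly from the left half of $I_j$, independently for all $j$. The gaps $d_j=x_{j+1}-x_j$ satisfy
$$|I_j|/2\le d_j\le2|I_j|\le r(x_j),\qquad d_j\le5d_{j-1}.$$
Let $\hat f$ be the piecewise linear interpolant of $f$ at the points $x_j$. Let $\sigma_j$ be its right slope minus its left slope at $x_j$. Since $\hat f$ has compact support, $\sum_j\sigma_j=0$. Integrating by parts twice,
$$\int\psi\hat f=\sum_j\sigma_j\varphi(x_j)=\sum_j\sigma_jr(x_j)^2.\tag{3}$$

Let $\tilde\nu$ be the violation of the extended function $f$, defined as in Definition 2.2 with $\mathbb R$ in place of $[\alpha,\beta]$. Direct calculation gives
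$$(\sigma_j)_+=(d_{j-1}^{-1}+d_j^{-1})\,\tilde\nu(x_{j-1},x_j,x_{j+1}).\tag{4}$$

Consider $x\in(x_j,x_{j+1})$. By definition, $\hat f(x)-f(x)\le\tilde\nu(x_j,x,x_{j+1})$. The linear extension of the preceding piece of $\hat f$ has value $\hat f(x)-\sigma_j(x-x_j)$ at $x$. The value $f(x)$ exceeds this by at most
$$\frac{x-x_{j-1}}{d_{j-1}}\,\tilde\nu(x_{j-1},x_j,x)\le6\tilde\nu(x_{j-1},x_j,x).$$
Consequently,
$$|f(x)-\hat f(x)|\le(-\sigma_j)_+d_j+\tilde\nu(x_j,x,x_{j+1})+6\tilde\nu(x_{j-1},x_j,x).\tag{5}$$

We have $\operatorname{dist}(f)\le\int\psi\hat f+\int|f-\hat f|$. The first term of (5) integrates to $(-\sigma_j)_+d_j^2\le(-\sigma_j)_+r(x_j)^2$, so it is absorbed by the negative terms of (3). Thus
$$\operatorname{dist}(f)\le\sum_j\left[(\sigma_j)_+r(x_j)^2+\int_{x_j}^{x_{j+1}}\bigl(\tilde\nu(x_j,x,x_{j+1})+6\tilde\nu(x_{j-1},x_j,x)\bigr)dx\right].$$

*Averaging.* Let $v_j$ be the average of $\tilde\nu$ over $(I_j^*)^3$. By (4), the first term in the bracket is $O(|I_j|)\cdot\tilde\nu(x_{j-1},x_j,x_{j+1})$. The points $x_{j-1},x_j,x_{j+1}$ are independent, lie in $I_j^*$, and have densities $O(1/|I_j|)$. Taking expectations gives
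$$\operatorname{dist}(f)=O\Bigl(\sum_j|I_j|v_j\Bigr).$$

If $I_j^*$ is disjoint from $[\alpha,\beta]$, then $v_j=0$. At most six of the intervals $I_j^*$ contain $\alpha$ or $\beta$. For these, $|I_j|\le2\kappa\eta$ and $v_j\le1$, so they contribute $O(\eta)$. Every remaining $I_j^*$ lies in $[\alpha,\beta]$, where $\tilde\nu=\nu$. For such $j$ and every $x\in I_j$, the interval $Y(x)$ contains $I_j^*$ and has length $O(|I_j|)$. Hence $v_j=O(V(x))$, and so $|I_j|v_j=O(\int_{I_j}V)$. Summing over $j$ proves the lemma. $\square$

### 2.3 Finding a Witness in a Tree

We say that a collection of scans *succeeds* if its points, together with $p$ and $q$, contain a witness.

**Lemma 2.4.** *Let $X_1,X_2,X_3$ be lists of $t$ numbers each, all scanned at rate $\lambda$, and put $n=t\lambda$. These scans succeed with probability at least*
$$0.06\cdot\Pr[\nu(a_1,a_2,a_3)\ge2/n],$$
*where the $a_i$ are independent uniform entries of the lists $X_i$.*

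*Proof.* First consider three numbers $a<b<c$, each scanned at rate $n$, with $\nu(a,b,c)\ge2\tau$, where $\tau=1/n$. We want a point of the black hull with abscissa $a$ and height at least $f(a)-\tau$. If $f(a)\le\tau$, the segment $pq$ supplies one. Otherwise, by (1), the scan supplies one with probability at least $1-e^{-1/2}$. The same holds for $c$.

When both points exist, the black hull contains all points with abscissa $b$ and height in $[0,f(b)+\tau]$. These points lie in the square, since $\ell+f\le1$ at $a$ and $c$. By (1), the scan of $b$ finds a white one with probability at least $1-e^{-1/2}$. The three scans therefore succeed with probability at least $(1-e^{-1/2})^3>0.06$.

Now consider three independent Poisson processes with finite intensity measures $\mu_1,\mu_2,\mu_3$. Let $\Phi(\mu_1,\mu_2,\mu_3)$ be the probability that no witness can be formed from $p$, $q$, and at most one point of each process. Condition on the second and third processes. The conditional probability is then either identically zero or equal to $\exp(-\mu_1(Z))$, where $Z$ is the set of points that would complete such a witness. Thus $\Phi$ is convex in $\mu_1$, and likewise in each of the other arguments.

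The scans of $X_i$ together form a Poisson process. Its intensity is the average, over $a\in X_i$, of the intensity of a scan of $a$ at rate $n$. Apply Jensen's inequality in each argument of $\Phi$. The witness found above uses at most one point per scan, so the lemma follows. $\square$

Fix $r$, $Y$, and $V$ from Lemma 2.3, and define
$$P(n)=\int_\alpha^\beta\ \Pr_{a_1,a_2,a_3\in Y(x)}[\nu(a_1,a_2,a_3)\ge2/n]\,dx,$$
where the $a_i$ are independent and uniform.

**Lemma 2.5.** *For an absolute constant $c_0>0$, a random tree whose leaves are scanned at rate $\lambda$ succeeds with probability at least*
$$\frac{c_0}L\sum_{k=1}^H3^{H-k}P(3^{k-1}\lambda).$$

*Proof.* Call an internal node $u$ *matched* if $r(x_u)/16<w_u\le r(x_u)/8$. Let $S_u$ be the event that $u$ is matched and the scans below $u$ succeed.

*One node.* Let $u$ have level $k$. Because the position of the root is uniform, $x_u$ is uniform and independent of all widths. Given $x_u$, exactly one power of 2 is a matching width, and it lies in $(\eta/16,1/8]$. For each value of $\xi_u$, exactly one $z\in\{-N,\dots,0\}$ produces this width. So, given $x_u$, the node is matched with probability $1/(N+1)$.

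Condition on $x_u=x$ and on $u$ being matched. Fix one leaf in the subtree of each child $v_1,v_2,v_3$ of $u$. Before reduction modulo 1, these leaves have positions $x+t_{v_i}w_u+D_i$, where
$$|D_i|\le w_u(\tfrac14+\tfrac1{16}+\cdots)=w_u/3$$
and $(D_1,D_2,D_3)$ is independent of $(t_{v_1},t_{v_2},t_{v_3})$. Since $r(x)/100\le2w_u/3$, the joint density of these positions on $Y(x)^3$ is $(2w_u)^{-3}\ge(0.08/|Y(x)|)^3$. Reduction modulo 1 does not move points of $[\alpha,\beta)$. Applying Lemma 2.4 to the three subtrees, which have $3^{k-1}$ leaves each, we get
$$\Pr[S_u]\ge\frac{0.06\cdot0.08^3}{N+1}\,P(3^{k-1}\lambda).\tag{6}$$

*Different nodes.* A node $u$ and a proper descendant $v$ are never both matched. Indeed, $r(0)=r(1)$, so $r$ is 1-Lipschitz on the circle $\mathbb R/\mathbb Z$. If $u$ is matched, the distance from $x_v$ to $x_u$ on the circle is at most $2w_u\le r(x_u)/4$. Hence $r(x_v)\ge\frac34r(x_u)\ge6w_u\ge24w_v$, and $v$ is not matched.

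Next, suppose that neither of $u,v$ is an ancestor of the other. The variable $\xi_v$ affects only $w_v$ and the positions of the proper descendants of $v$. Fixing all other randomness therefore determines both $S_u$ and $x_v$. At most one value of $\xi_v$ then makes $v$ matched. Thus
$$\Pr[S_u\text{ and $v$ is matched}]\le\Pr[S_u]/m.$$

There are fewer than $m/2$ internal nodes. So, with probability at least $\Pr[S_u]/2$, the event $S_u$ occurs and $u$ is the only matched node. These events are disjoint for different $u$. Summing (6) over the $3^{H-k}$ nodes of each level $k$, and using $N=O(L)$, proves the lemma. $\square$

### 2.4 Completing the Proof of Theorem 2.1

For every $v\in[0,1]$,
$$\sum_{j=0}^J3^{-j}\,\mathbf 1[v\ge2\cdot3^{-j}]\ge\frac{v-2\eta}6.\tag{7}$$
This is trivial if $v<2\eta$. Otherwise, the least $j$ that contributes is positive and satisfies $v<6\cdot3^{-j}$.

Suppose that the first alternative in (2) holds. For $h=|C_x|$, the sets $[0,h]\setminus C_x$ and $C_x\setminus[0,h]$ have the same length, which is at least $\operatorname{err}(x)/2$. A scan that hits both succeeds, because the white point lies between the black point and the segment $pq$. If $\operatorname{err}(x)\ge2\cdot3^{-j}$, a scan at rate $3^j$ hits both with probability at least $(1-e^{-1})^2>1/3$. By (7), the success probabilities of the scans in Step 2 sum to at least
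$$\frac A{18\epsilon}\left(\int_\alpha^\beta\operatorname{err}-2\eta\right)\ge\frac A{162}.$$

Suppose instead that $\operatorname{dist}(f)\ge\epsilon/6$. By Lemma 2.5, the success probabilities of the trees in Step 3 sum to at least
$$\frac{c_0A}{\epsilon H}\sum_{k=1}^H\sum_{i=-H}^J3^{-k-i}P(3^{k+i-1})\ \ge\ \frac{c_0A}{3\epsilon}\sum_{j=0}^J3^{-j}P(3^j).$$
Here we used that, for each of the $H$ values of $k$, the index $j=k+i-1$ takes all values $0,\dots,J$. By (7) and Lemma 2.3, the right side is at least
$$\frac{c_0A}{18\epsilon}\left(\int_\alpha^\beta V-2\eta\right)\ge\frac{c_0A}{18\epsilon}\left(\frac\epsilon{6K}-3\eta\right)\ge\frac{c_0A}{216K}.$$

Choose $A$ so that both lower bounds are at least 3. Given Step 1, the trials are independent. In either case, they all fail with probability at most $e^{-3}<0.05$. Together with Lemma 2.2, this bounds the error probability by $0.09$.

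**Query Complexity.** Steps 1 and 2 make $O(L/\epsilon)$ queries in expectation. The expected number of queries in Step 3 is at most
$$\sum_{i=-H}^J\left(\frac{AL3^{-i}}{\epsilon Hm}+1\right)m3^i=O\left(\frac{L^2}{\epsilon H}+\frac m\epsilon\right)=O\left(\frac{L^2}{\epsilon\log L}\right).$$
For a worst-case bound, accept without querying whenever the number of chosen points exceeds ten times its expectation. This preserves 1-sided error and adds at most $0.1$ to the error probability. Theorem 2.1 follows. $\square$

## 3 The Two-Round Tester for Convexity

**Theorem 3.1.** *Convexity of figures has a two-round $\epsilon$-tester with 1-sided error whose query complexity and running time are $O(\epsilon^{-1})$. Its second round makes $O(\epsilon^{-14/15}L)$ queries.*

*Proof.* We use the main upper bound of [2]: $O(\epsilon^{-4/3})$ independent uniform samples from a figure that is $\epsilon$-far from convex contain a witness with probability at least $2/3$. By repetition, there is $s=O(\epsilon^{-4/3})$ such that $s$ samples from an $(\epsilon/2)$-far figure contain a witness with probability at least $0.95$.

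Let $k=\lceil\epsilon^{-2/5}\rceil$ and $\gamma=1/k$. *Column $i$* is the rectangle $[i\gamma,(i+1)\gamma]\times[0,1]$.

> **Algorithm 2: Two-round tester for convexity.**
>
> 1. *(First round.)* Query a set $S_1$ of $\lceil32/\epsilon\rceil$ uniform points, an independent set $S_2$ of $\lceil12/\epsilon\rceil$ uniform points, and the grid $\{0,\gamma,\dots,1\}^2$.
> 2. Define $\alpha,\beta,\ell$ from $S_1$ as in Section 2.1. If $S_1$ has no two black points with distinct abscissae, **accept**.
> 3. For each column $i$ with $d_i:=\min(i\gamma-\alpha,\ \beta-(i+1)\gamma)\ge\gamma$, do the following.
>    - Let $t_i$ and $b_i$ be the largest and the smallest among $\ell(i\gamma)$ and the $y$-coordinates of black grid points with abscissa $i\gamma$. Put $h_i=3\gamma/d_i$.
>    - Let $B_i$ be the part of the column with $b_i+h_i\le y\le t_i-h_i$.
>    - Let $W_i$ be the part of the column with $y\ge t_i+h_i$ or $y\le b_i-h_i$.
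> 4. Let $B=\bigcup_iB_i$, $W=\bigcup_iW_i$, and $F=([\alpha,\beta]\times[0,1])\setminus(B\cup W)$. **Reject** if $S_2$ meets $(B\setminus C)\cup(W\cap C)$.
> 5. *(Second round.)* Query a set $S_3$ of $\lceil20s|F|\rceil$ uniform points of $F$.
> 6. **Reject** if the convex hull of $B\cup(S_3\cap C)$ meets $W\cup(S_3\setminus C)$. Otherwise, **accept**.

**Lemma 3.2.** *The area of $F$ is always $O(\gamma\log k)$. If $C$ is convex, then $B\subseteq C$ and $W\cap C=\emptyset$.*

*Proof.* The columns processed in Step 3 cover $[\alpha,\beta]\times[0,1]$ except for area at most $4\gamma$. Inside such a column, every point of $F$ has $y$-coordinate within $h_i$ of $t_i$ or $b_i$. Therefore
$$|F|\le4\gamma+\sum_i12\gamma^2/d_i=O(\gamma\log k).$$

Suppose that $C$ is convex. For $x\in[\alpha,\beta]$, the vertical section of $C$ at $x$ is an interval containing $\ell(x)$. Its upper endpoint $T(x)$ is a concave function with values in $[0,1]$, and $t_i\le T(i\gamma)\le t_i+\gamma$. By concavity, all difference quotients of $T$ within column $i$ lie in $[-1/d_i,1/d_i]$. So $|T(x)-t_i|\le\gamma+\gamma/d_i<h_i$ throughout the column. In the same way, the lower endpoint differs from $b_i$ by less than $h_i$. Hence $B_i$ is black and $W_i$ is white. $\square$

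By Lemma 3.2, a convex figure is never rejected. Now let the figure be $\epsilon$-far, and assume the conclusion of Lemma 2.2. If $(B\setminus C)\cup(W\cap C)$ has area at least $\epsilon/4$, then Step 4 rejects with probability at least $1-e^{-3}$.

Otherwise, the set $C'=B\cup(C\cap F)$ differs from $C$ in area at most $\epsilon/2$, so it is $(\epsilon/2)$-far from convex. Consider $s$ uniform points of the square, colored according to $C'$. They contain a witness with probability at least $0.95$. By Markov's inequality, with probability at least $0.95$, at most $20s|F|$ of them lie in $F$. We can couple them with $S_3$ so that, in this case, all those lying in $F$ belong to $S_3$.

When both events occur, all the black samples lie in $B\cup(S_3\cap C)$. The white point of the witness lies in $[\alpha,\beta]\times[0,1]$, and hence in $W\cup(S_3\setminus C)$. So Step 6 rejects. The error probability is at most $0.04+0.05+0.05<1/3$.

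**Query Complexity.** The first round makes $O(\epsilon^{-1}+k^2)=O(\epsilon^{-1})$ queries. By Lemma 3.2, the second makes $O(\epsilon^{-4/3}\epsilon^{2/5}L)=O(\epsilon^{-14/15}L)$ queries.

**Running Time.** Steps 1–4 take time $O(\epsilon^{-1})$, since the column of a point is found in constant time. Each of $B,W,F$ is a union of $O(k)$ rectangles. Put $n=k+|S_3|$. Sampling $S_3$, computing the hull, and locating the white points of $S_3$ take time $O(n\log n)$. One sweep along the hull gives the range of $y$-coordinates that it occupies in each column, which decides whether it meets $W$. Finally, $n\log n=o(\epsilon^{-1})$. $\square$

## 4 The Lower Bound for Nonadaptive Testers

**Theorem 4.1.** *Every nonadaptive $\epsilon$-tester for convexity, even with 2-sided error, makes $\Omega(\epsilon^{-1}L^2/\log L)$ queries.*

We construct $\Theta(L^2/\log L)$ pairs of distributions, each of which a tester must distinguish. We then show that the distinguishing advantages of a query set $Q$, summed over all pairs, total $O(\epsilon|Q|)$.

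### 4.1 The Hard Distributions

Let $M$ be the least power of 2 with $M\ge L^2$. Define
$$\mathcal R=\{M^{-2j}:j=1,2,\dots\}\cap[\epsilon^{1/8},1],\qquad\mathcal W=\{2^{-j}:j\in\mathbb Z\}\cap[\epsilon^{1/4},\epsilon^{1/8}].$$
Then $|\mathcal R|=\Theta(L/\log L)$, $|\mathcal W|=\Theta(L)$, and $|\mathcal R||\mathcal W|\le M$. For $(\rho,w)\in\mathcal R\times\mathcal W$, put
$$\delta=64\epsilon/\rho,\qquad n=\rho/w.$$
The number $n$ is a positive integer. For small $\epsilon$,
$$\delta\le w\le\rho\le M^{-2},\qquad4n\delta/w=256\epsilon/w^2\le1.\tag{8}$$

Choose $(x_0,y_0,\theta)$ uniformly from $[\frac13,\frac23]^2\times[0,1]$, and let
$$g(x)=y_0+\theta(x-x_0)-\delta\left(\frac{x-x_0}w\right)^2,\qquad c_i=x_0+2iw\quad(i\in\mathbb Z).$$
The *body* is the part of the square on or below the piecewise linear interpolant of $g$ at the points $c_i+w$, $i\in\mathbb Z$. For $0\le i<n$, *tooth $i$* is the triangle whose vertices lie on the graph of $g$ above $c_i-w$, $c_i$, and $c_i+w$. The line $x=c_i$ divides it into two *half-teeth*. All teeth are within distance $O(\rho)=o(1)$ of $(x_0,y_0)$, so they are well inside the square.

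In both distributions, the body is black, and everything outside the body and the teeth is white. The teeth are colored independently, as in [3].

1. In $\mathcal P_{\rho,w}$, a fair coin makes a tooth entirely black or entirely white, apart from its base.
2. In $\mathcal N_{\rho,w}$, a fair coin selects one half of a tooth to be black, and the other half is white.

A figure from $\mathcal P_{\rho,w}$ is the part of the square under a piecewise linear interpolant of the concave function $g$. It is therefore convex.

**Lemma 4.2.** *Every figure from $\mathcal N_{\rho,w}$ is $\epsilon$-far from convex.*

*Proof.* Near tooth $i$, use coordinates $(u,v)$ for the point
$$(c_i+wu,\ g(c_i)-\delta+g'(c_i)wu+\delta v).$$
A unit of area in these coordinates is area $w\delta$ in the figure. The tooth has vertices $(-1,0),(0,1),(1,0)$. By symmetry, suppose that its left half is black. For $\zeta\in[-\frac1{16},\frac1{16}]^2$, the points
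$$(-\tfrac14,\tfrac12)+\zeta,\qquad(\tfrac14,\tfrac18)+\zeta,\qquad(\tfrac34,-\tfrac14)+\zeta$$
are black, white, and black, respectively. The second is the midpoint of the other two, so any convex set disagrees with the figure on at least one of them. These points range over three disjoint regions of area $w\delta/64$ each, and the regions of different teeth are disjoint. Integrating over $\zeta$ and summing over the teeth, the total disagreement is at least $nw\delta/64=\epsilon$. $\square$

### 4.2 The Lower Bound

Following [3], call two points a *red-flag pair* if they lie in opposite halves of one tooth. For a finite set $Q$, let $\pi_{\rho,w}(Q)$ be the probability, over $(x_0,y_0,\theta)$, that $Q$ contains a red-flag pair. Almost surely, no point of $Q$ lies on the boundary of a half-tooth.

**Lemma 4.3.** *For every finite set $Q$ of points,*
$$\sum_{\rho\in\mathcal R}\sum_{w\in\mathcal W}\pi_{\rho,w}(Q)=O(\epsilon|Q|).$$

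*Proof.* Let $y=\theta_ix+b_i$ be the tangent to $g$ at $c_i$, for $0\le i<n$. We use two facts.

**(a)** Tooth $i$ lies within vertical distance $\delta$ of this tangent, and $\theta_i=\theta-4i\delta/w\in[-1,1]$ by (8). In particular, the $\ell_\infty$-diameter of a tooth is at most $3w$.

**(b)** The triple $(c_i,b_i,\theta_i)$ has density at most 9. Indeed, $c_i$ and $\theta_i$ are translates of $x_0$ and $\theta$. Given these two variables, $b_i$ is a translate of $y_0$.

Let $\mathrm{Sq}(z,t)$ be the closed $\ell_\infty$-ball of radius $t$ around $z$. For $z\in Q$, define the maximal density
$$D(z)=\max_{w'\in\mathcal W}\frac{|Q\cap\mathrm{Sq}(z,3w')|}{w'}.$$
Given $\rho$, and hence $\delta$, call $z$ *dense* if $\delta D(z)>M$, *sparse* if $\delta D(z)\le1/M$, and *moderate* otherwise. Let $Q_\rho$ be the set of moderate points. Consecutive values of $\delta$ differ by a factor of $M^2$, so the sets $Q_\rho$ are pairwise disjoint.

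**Claim 4.4.** *For each $(\rho,w)$, the probability that some tooth contains a dense point is $O(\epsilon|Q|/M)$.*

*Proof.* For each dense point $z$, choose $w_z\in\mathcal W$ with $|Q\cap\mathrm{Sq}(z,3w_z)|>Mw_z/\delta$. Go through these squares in order of decreasing size, keeping each one that is disjoint from those already kept. Let $Z$ be the set of centers of the kept squares. As in the Vitali covering lemma, the squares $\mathrm{Sq}(z,9w_z)$, $z\in Z$, cover all dense points. Disjointness gives
$$\sum_{z\in Z}w_z\le\delta|Q|/M.$$

Given $\theta$, the union of the teeth is a fixed set translated by $(x_0,y_0)$, a vector of density at most 9. This set lies within vertical distance $\delta$ of an arc of horizontal extent $2\rho$, whose slopes have absolute value at most 2. Since $\delta\le w_z\le\rho$, the translations for which it meets $\mathrm{Sq}(z,9w_z)$ have area $O(\rho w_z)$. A union bound over $Z$ gives probability $O(\rho\delta|Q|/M)$, and $\rho\delta=64\epsilon$. $\square$

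**Claim 4.5.** *For each $(\rho,w)$, the probability that some red-flag pair in $Q$ includes a sparse point is $O(\epsilon|Q|/M)$.*

*Proof.* Fix two points at horizontal distance $t>0$. If they form a red-flag pair in tooth $i$, then $c_i$ lies between their abscissae, in an interval of length $t$. By (a), the tangent also passes within vertical distance $\delta$ of both points. This confines $(b_i,\theta_i)$ to a parallelogram of area $4\delta^2/t$. By (b), the probability is at most $36\delta^2$. For $t=0$, it is zero.

By (a), a sparse point $z$ has at most $wD(z)\le w/(M\delta)$ possible partners. Summing over teeth, sparse points, and partners gives
$$n\cdot|Q|\cdot\frac w{M\delta}\cdot36\delta^2=\frac{36\rho\delta|Q|}M.\qquad\square$$

**Claim 4.6.** *For each $\rho$, we have $\sum_{w\in\mathcal W}\pi_{\rho,w}(Q_\rho)=O(\epsilon|Q_\rho|)$.*

*Proof.* For a line $y=ax+b$, take the points of $Q_\rho$ within vertical distance $\delta$ of it. Let $k(a,b)$ be their number, and let $\mathcal G(a,b)$ be the collection of intervals between their consecutive distinct abscissae. Neither depends on $w$.

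Suppose that tooth $i$ contains a red-flag pair from $Q_\rho$. By (a), $c_i$ then lies in an interval of $\mathcal G(\theta_i,b_i)$ of length at most $2w$. By (b) and a union bound over the $\rho/w$ teeth,
$$\pi_{\rho,w}(Q_\rho)\le9\rho\int_{-1}^1\int_{\mathbb R}\ \sum_{G\in\mathcal G(a,b):\ |G|\le2w}\frac{|G|}w\ db\,da.$$
For a fixed $G$, the sum of $|G|/w$ over all powers of two $w\ge|G|/2$ is at most 4. Moreover, $|\mathcal G(a,b)|\le k(a,b)$, and $\int_{\mathbb R}k(a,b)\,db=2\delta|Q_\rho|$ for every $a$. Therefore
$$\sum_{w\in\mathcal W}\pi_{\rho,w}(Q_\rho)\le36\rho\int_{-1}^1\int_{\mathbb R}k(a,b)\,db\,da=144\rho\delta|Q_\rho|.\qquad\square$$

Every red-flag pair includes a dense point, includes a sparse point, or consists of two moderate points. The three claims thus bound the sum in Lemma 4.3 by
$$O\left(|\mathcal R||\mathcal W|\frac{\epsilon|Q|}M+\epsilon\sum_{\rho\in\mathcal R}|Q_\rho|\right)=O(\epsilon|Q|).\qquad\square$$

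*Proof of Theorem 4.1.* Consider a nonadaptive tester. Fix its random choices, and hence its query set $Q$. Also fix $(x_0,y_0,\theta)$, and suppose that $Q$ has no red-flag pair. Under both distributions, all queries in a given tooth then receive the same color. This color is uniform and independent across teeth. The answers outside the teeth are the same in the two cases. So the answers have the same distribution under $\mathcal P_{\rho,w}$ and $\mathcal N_{\rho,w}$.

It follows that the tester's acceptance probabilities on the two distributions differ by at most $\mathbb E_Q[\pi_{\rho,w}(Q)]$. By correctness and Lemma 4.2, they differ by at least $1/3$. Summing over $(\rho,w)$ and applying Lemma 4.3, we obtain
$$|\mathcal R||\mathcal W|/3=O(\epsilon\,\mathbb E|Q|).$$
Hence $\mathbb E|Q|=\Omega(\epsilon^{-1}L^2/\log L)$. $\square$

## 5 Conclusion and Open Problems

Testing convexity of planar figures takes $\Theta(\epsilon^{-1}\log^2(1/\epsilon)/\log\log(1/\epsilon))$ queries in one round and $\Theta(\epsilon^{-1})$ queries in two or more rounds. In both cases, allowing 2-sided error changes the complexity by at most a constant factor.

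Our two-round tester makes only $O(\epsilon^{-14/15}\log(1/\epsilon))$ queries that depend on earlier answers. We have not optimized this number, and we do not know whether polylogarithmically many such queries can suffice after $O(\epsilon^{-1})$ nonadaptive ones. It would also be interesting to find the exact nonadaptive complexity for $n\times n$ pixel images, as a function of both $n$ and $\epsilon$. On a coarse grid, some of the scales used by both of our nonadaptive bounds are unavailable.
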